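# Minimal State and Exact Exponential Count for Prefill in Generic Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Cache Complete Cone Prefill (C3P) computes only the part of a decoder that feeds the prompt logits and the cache. Its multilayer lower bound against re-encoded states needs an injectivity hypothesis that grouped-query attention violates. It also needs a continuation as long as the model's receptive field. We remove both requirements for almost all parameters of a standard RMSNorm/SwiGLU decoder, in real arithmetic with continuous prompt vectors. Under width and vocabulary conditions met by the Mistral-7B architecture, our bounds hold from the second decoding step onward. We determine the minimum state dimension exactly for multihead attention. For grouped-query attention, we determine its local value exactly when the prompt covers the receptive field and the window radii are at least the head width. This value can be smaller than both the input suffix and the native cache. For all prompt lengths and windows, a minimum-cut formula gives the dimension up to an additive error independent of both. We also prove that, for almost all parameters, the cone with shifted softmax scores uses exactly the minimum number of exponentials and logarithms among elementary circuits.

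## 1 Introduction

An exact prefill has to return the prompt logits and leave a state from which decoding can continue. How small can that state be, and how much of the computation is unavoidable?

Anonymous (2027) introduce C3P and prove two forms of minimality. Their Theorem 2 compares the cone with schedules that only delete operations. Their Theorem 4 allows any continuous re-encoding of the state. For hidden width $d$, prompt length $n$, and total window radius $\Delta$, it gives the minimum dimension $d\min(n,\Delta)$. It assumes that $\Delta$ decoding steps are legal and that each layer is injective in its oldest input.

Neither assumption holds for Mistral-7B. There $\Delta=131{,}040$ exceeds the context length. Moreover, the oldest input has 4,096 coordinates but reaches the layer output through only 1,024 value coordinates and 32 scores. No choice of parameters makes this continuous map injective.

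We instead count how many independent directions can travel from the prompt to future logits. The following results hold for almost all parameters of the decoders in Section 2.

- **Exact state dimension from two steps.** Given a large enough vocabulary, we find the dimension for multihead attention at every prompt length. We find its local value for grouped-query attention with long prompts and radii at least the head width (Theorem 1(a,b)).
- **A formula for every layout.** For arbitrary prompt lengths and windows, including global layers, we determine the dimension up to an additive term that depends only on depth and widths. Horizon one has its own bound (Theorem 1(c,d)).
- **Minimality beyond deletion.** Every elementary circuit for the prompt logits needs as many exponentials and logarithms as the cone, once one score is subtracted in each softmax (Theorem 2).

## 2 Decoders and Sufficient States

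### 2.1 The Decoder

We use the bias-free architecture of Mistral-7B with general sizes. Each of $L$ layers has $g$ key/value groups of head width $d_h$, with $G$ query heads per group. Thus $d_{\rm kv}=gd_h$ and $d=Gd_{\rm kv}$. Multihead attention is the case $G=1$.

Position $i$ in layer $\ell$ sees $\mathcal A_\ell(i)=\{\max(1,i-\rho_\ell),\dots,i\}$. A global layer is one with a sufficiently large radius $\rho_\ell$. Let $y_i$ be the input row $h_{\ell-1,i}$ after RMSNorm, with a learned gain and fixed $\epsilon>0$. A head computes

$$q_i=R_iW_Qy_i,\quad k_i=R_iW_Ky_i,\quad v_i=W_Vy_i,\quad o_i=\sum_{j\in\mathcal A_\ell(i)}\alpha_{ij}v_j.$$

Here $\alpha_{ij}$ is the softmax of the scores $s_{ij}=q_i\cdot k_j$, and the $R_i$ are fixed orthogonal position matrices. Heads in a group share $W_K$ and $W_V$. The layer continues with

$$m_i=h_{\ell-1,i}+W_O(o_i)_{\rm heads},\qquad h_{\ell,i}=m_i+W_2[\sigma_i\odot W_1y_i'\odot W_3y_i'],$$

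where $y_i'$ is $m_i$ after RMSNorm and $\sigma_i=\operatorname{sigmoid}(W_1y_i')\in\mathbb R^{d_{\rm ff}}$. A final RMSNorm and a tied or untied linear readout give $n_{\rm voc}$ logits. Throughout, we assume

$$\rho_\ell\ge1,\qquad d_h\ge2,\qquad d_{\rm ff}\ge2d,\qquad n_{\rm voc}\ge d.\tag{1}$$

The parameters include the token embeddings, and "almost all" refers to Lebesgue measure.

The *age* of prompt position $i$ is $n+1-i$. Layer $\ell$ caches keys and values at ages at most $\rho_\ell$. We write

$$T_\ell=\rho_\ell+\dots+\rho_L,\quad T_{L+1}=0,\quad\Delta=T_1,\quad\kappa=\min(d,2d_{\rm kv}),\quad[t]_+=\max(t,0).$$

### 2.2 State Dimension

As in Anonymous (2027), the prompt $x\in\mathbb R^{nd}$ varies continuously and continuations consist of tokens. Let $F_H(x)$ list the logits after all token strings of lengths $1,\dots,H$, all of which are assumed legal. An encoding is *sufficient* on a set of prompts if it determines $F_H$ there. Define

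$$D_H=\max_x\operatorname{rank}\frac{\partial F_H}{\partial x}.$$

**Lemma 1 (Rank equals local dimension).** *On every nonempty open set of prompts, a continuous sufficient encoding has at least $D_H$ coordinates. Almost every prompt has a neighborhood on which $D_H$ coordinates suffice.*

*Proof.* Since $F_H$ is analytic, its rank is maximal on an open set of full measure. Every nonempty open set therefore contains a $D_H$-dimensional disc on which $F_H$ is injective. A sufficient encoding is injective on that disc, so invariance of domain gives the lower bound. The constant rank theorem gives the upper bound. ∎

## 3 The Minimal Continuation State

### 3.1 Recomputing a Suffix

One can store the newest $a$ input rows together with the older keys and values needed to rebuild the cache. If one position's keys and values in a layer cost $k$ coordinates, the best such encoding has size

$$\Phi(k)=\min_{0\le a\le n}\Big\{da+k\sum_{\ell=1}^L\big[\min(\rho_\ell,\ n-a,\ T_\ell-a)\big]_+\Big\},\tag{2}$$

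where $a$ is an integer. The value $\Phi(\kappa)$ is attained by a continuous encoding that works for all prompts, parameters, and horizons (Appendix C.1).

### 3.2 Matching Bounds

Put $\bar\rho=\min(n,\max_\ell\rho_\ell)$ and

$$\mu_r=g\,[d_h-1-(G-1)r]_+.\tag{3}$$

**Theorem 1 (State dimension of a generic decoder).** *Assume (1). In parts (a)–(c), assume also $H\ge2$ and $n_{\rm voc}\ge\bar\rho+L(d_h+1)$. For almost all parameters:*

*(a) If $G=1$, then $D_H=d\min(n,\Delta)$.*

*(b) If $G\ge2$, $n\ge\Delta$, and every $\rho_\ell\ge d_h$, then*

$$D_H=2d_{\rm kv}\Delta-\sum_{r=1}^{d_h}\big[(L-1)\mu_r-(d-2d_{\rm kv})\big]_+.\tag{4}$$

*(c) For every $G$, prompt length, and choice of radii,*

$$\max\{\Phi(d_{\rm kv}),\ \Phi(\kappa)-3L\kappa d_h\}\le D_H\le\Phi(\kappa).$$

*(d) For one decoding step,*

$$\min\{dn_{\rm voc},\Phi(d_{\rm kv})\}\le D_1\le\min\{dn_{\rm voc},\Phi(\kappa)\},$$

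*and $D_1\ge\min\{d(n_{\rm voc}-d_h),\ \Phi(\kappa)-3L\kappa d_h\}$.*

The first term in (4) is the size of the native cache. The correction comes from rows that have just left it. Few recent queries read these rows, so part of each key has no effect on those queries, and some changes to values can be cancelled by changes to keys. At age $r$ this removes $\mu_r$ incoming directions per layer. The position's own input can make up for only $d-2d_{\rm kv}$ of them in total. In particular, under the hypotheses of (b), **the native cache fails to be locally minimal exactly when $(L-1)(d_h-G)>(G-2)d_h$**.

The difficulty in the lower bounds is that all positions share the same parameters. Appendix A shows that attention coefficients and gates may nevertheless be chosen independently when testing a Jacobian minor. Appendix B uses this freedom to turn flows into rank bounds. Appendix C constructs the flows and proves the upper bounds.

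### 3.3 Uniform Windows

**Corollary 1 (Prompts of moderate length).** *Under the hypotheses of Theorem 1(c), suppose all radii equal $\rho$ and $n\le\lfloor L/G\rfloor\rho$. For almost all parameters, $D_H=dn$ and $D_1=d\min(n,n_{\rm voc})$.*

For example, the Mistral-7B architecture has $L=32$, $g=8$, $G=4$, $d_h=128$, $\rho=4095$, $d_{\rm ff}=14{,}336$, and $n_{\rm voc}=32{,}000$. The vocabulary condition asks for at most 8,223 tokens. The corollary applies for $n\le32{,}760$, which includes every Mistral prompt length tested by Anonymous (2027). At $n=32{,}512$ it gives $D_1<D_2$, so two steps cannot in general be replaced by one.

If the same architecture is run with $n\ge\Delta$, then (4) gives 267,801,768 coordinates. The native cache has 268,369,920, and the input suffix has 536,739,840.

## 4 Minimality Beyond Deletion

We next allow the operations themselves to change. An *elementary circuit* is a straight-line program over the reals with arithmetic, square roots of positive numbers, exponentials, and logarithms. Its constants may depend arbitrarily on the model parameters.

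The cone computes full outputs on the set $\mathcal R_\ell$ of the last $\min(n,1+T_{\ell+1})$ positions. Subtracting $s_{ii}$ from each score saves one exponential per softmax. The remaining *exponents* are the differences $s_{ij}-s_{ii}$ with $j\ne i$ and the coordinates of $W_1y_i'$. Their number in the cone is

$$X=\sum_{\ell=1}^L\sum_{i\in\mathcal R_\ell}\Big(Gg\big(|\mathcal A_\ell(i)|-1\big)+d_{\rm ff}\Big).\tag{5}$$

**Theorem 2 (Exact exponential count).** *Assume (1). For almost all parameters, consider any elementary circuit that computes the last prompt logits on a nonempty open set of prompts. Up to a constant, every exponent of the cone is a rational linear combination of the circuit's exponential arguments and logarithm outputs. The circuit has at least $X$ exponential and logarithm gates. C3P with shifted scores has exactly $X$ and also produces the native cache.*

Thus no algebraic rewrite or alternative cache format saves a further exponential. The count also applies to bounded-time programs with comparisons, because such a program follows a single path on some smaller open set (Lin & Myrisiotis, 2026). Appendix D gives the proof.

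## 5 Related Work

**Exact states.** The closest result is Theorem 4 of Anonymous (2027), whose notion of sufficiency and invariance-of-domain argument we adopt. Their Theorem 3 treats short horizons for one layer with fixed keys. He & Yu (2026) and Jenkinson Alvarez (2026) obtain exact continuous dimensions for a single attention memory with varying keys and values. In a stack, all caches come from the same prompt, and Theorem 1 accounts for the resulting dependence. Haris & Onak (2025) prove worst-case bit lower bounds. Qasim et al. (2026) and Li et al. (2026) rebuild caches losslessly from residual rows. The encoding behind (2) uses the same recomputation idea.

**Cost of evaluation.** Saha et al. (2026) prove asymptotic lower bounds for constructed transformers, including in circuits with exponentials and logarithms. Lin & Myrisiotis (2026) extend these to branching machines. Such bounds do not resolve the constant factor between a cone and dense prefill. Theorem 2 gives an exact count for almost every fixed model. Grigoriev et al. (1995) obtained exact operation counts in a related model for algebraic functions.

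**Methods.** We rely on the theorem of Ax (1971), and Appendix D uses his differential forms. Konda (2026) treats exponentials of scores and gates as independent coordinates to prove parameter identifiability. Marcotte & Bruna (2026) apply Ax's theorem to interpolation by attention. Connections between generic rank and disjoint paths are classical (van der Woude, 1991). Riis & Gadouleau (2010) prove a max-flow min-cut theorem with shared, unrestricted functions. For tensor networks the analogous equality can fail (Cui et al., 2015).

## 6 Discussion

**Scope.** The results concern real arithmetic and continuous prompts, and they do not certify a particular checkpoint. Our lower bounds use many short continuations, all of which a sufficient state must support. They do not give the global reconstruction from one long continuation that Anonymous (2027) obtain under injectivity.

**What remains open.** For grouped queries, the exact dimension outside the cases where our bounds meet is known only up to the stated additive term. We attain (4) locally and do not know whether one global encoding attains it. Theorem 2 does not determine the minimum number of multiplications.

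## A Independent Attention Coefficients and Gates

**Setting.** Fix disjoint token sets $V_1,V_2$, possibly empty. The *nodes* are the prompt positions, the one-step continuations $(u)$ with $u\in V_1$, and the two-step continuations $(u,u')$ with $u\in V_1$ and $u'\in V_2$. Each node sees its own history within the window.

The *sensitivity* of an exponent is the derivative of the first logit at position $n$ with respect to a number added to that exponent. A *test function* is a minor of $\partial h_L/\partial x$, a rational linear combination of exponents, or a rational linear combination of sensitivities. The *plain model* replaces every normalization by the identity.

**Lemma 2 (Removing normalization).** *Suppose a test function is not identically zero in the plain model. Then it is a nonzero function of $x$ for almost all parameters of the normalized model.*

*Proof.* Up to its gain, RMSNorm is $\nu_\tau(h)=h/\sqrt{1+\tau\|h\|^2}$ with $\tau=1/(d\epsilon)$. The plain model has $\tau=0$ and unit gains. By continuity, the test function is nonzero somewhere in the model with $\lambda^2\tau$ in place of $\tau$, for small $\lambda>0$.

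Multiply the prompt, the embeddings, and all $W_O,W_2$ by $\lambda$, and divide the gains by $\lambda$. Since $\nu_\tau(\lambda h)=\lambda\nu_{\lambda^2\tau}(h)$, this reproduces the computation at the given $\tau$, with hidden rows multiplied by $\lambda$. The test function changes by at most a nonzero factor. It is analytic in the prompt and parameters, so its zero set is null. Fubini's theorem completes the proof. ∎

We use dots for first-order changes. In the plain model, the chain rule gives

$$\dot o_i=\sum_j\alpha_{ij}\dot v_j+\sum_j\alpha_{ij}(v_j-o_i)\dot s_{ij},\qquad\dot\sigma_i=\sigma_i\odot(1-\sigma_i)\odot W_1\dot m_i.\tag{6}$$

These formulas express each test function as a polynomial in $(\xi,\alpha,\sigma)$, where $\xi$ lists the prompt and parameters.

Ax (1971) proves the following. If holomorphic germs $\beta_1,\dots,\beta_M$ are linearly independent over $\mathbb Q$ modulo constants, then $\operatorname{trdeg}_{\mathbb C}\mathbb C(\beta,e^\beta)\ge M+\operatorname{rank}(\partial\beta/\partial\xi)$. We use the consequence

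$$\operatorname{trdeg}_{\mathbb C(\xi)}\mathbb C(\xi,\beta,e^\beta)\ge M.\tag{7}$$

To obtain it for $N$ variables, append $\lambda\xi_1,\dots,\lambda\xi_N$ to the list. Independence persists for all but countably many $\lambda$, and Ax's bound becomes $M+2N$. The variables and their new exponentials account for at most $2N$.

**Lemma 3 (Free evaluation).** *Let a polynomial in $(\xi,\alpha,\sigma)$ vanish on every execution of the plain model. Then it vanishes at all real $(\xi,\alpha,\sigma)$ such that each head's coefficients at a node sum to one and, in layer 1, two-step nodes give coefficient zero to prompt positions.*

*Proof.* List all exponents at all nodes. A layer-1 exponent between $(u,u')$ and a prompt position does not depend on $u$, so list it only once. We prove by induction over sublayers that the listed exponentials are algebraically independent over $\mathbb C(\xi)$. We also prove this for the coordinates of the output rows of each layer.

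*Step 1: Reduce to linear relations.* Every exponent is rational in $\xi$ and earlier exponentials. By (7), it suffices to exclude rational linear relations modulo constants. The current sublayer's exponents are homogeneous linear in its matrix $W_Q$ or $W_1$, on which earlier exponents do not depend. Their part of a relation must therefore vanish separately for each head or neuron.

*Step 2: Attention.* The coordinates of the distinct input rows and of the current $W_Q,W_K$ are algebraically independent. In layer 1 they are variables, and later this holds by induction. For a fixed head, each listed exponent contains a nonzero bilinear term $q_i\cdot k_j$ in its own pair of distinct rows. All coefficients of the relation therefore vanish.

*Step 3: Gates.* A relation for one neuron gives $\sum_ic_im_i=0$. Varying $W_O$ gives $\sum_ic_ih_{\ell-1,i}=0$ and $\sum_ic_io_i=0$. For $\ell\ge2$, the first identity forces $c=0$.

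For $\ell=1$, the exponential between $(u,u')$ and $(u)$ occurs only in $o_{(u,u')}$, which depends on it nontrivially. The attention exponentials are already known to be independent, so the second identity gives $c_{(u,u')}=0$. The first identity then removes the remaining coefficients.

*Step 4: Output rows.* The row $h_{\ell,i}$ is affine in its own gates, with matrix $W_2\operatorname{diag}(W_1m_i\odot W_3m_i)$. This matrix has rank $d$ over the field generated by $\xi$ and the earlier exponentials. The gates are independent over that field, so the output coordinates are too. This completes the induction.

*Step 5: Specialize.* The given polynomial now vanishes as a rational function of $\xi$ and independent exponentials. Substitute $\alpha_{ij}/\alpha_{ii}$ and $\sigma/(1-\sigma)$ for them. The shared layer-1 exponentials consistently receive zero. This proves the claim when all $\alpha_{ii}\ne0$ and all $\sigma\ne1$, and continuity gives the rest. ∎

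## B From Flows to Rank

### B.1 Routing Plans

A *link* in a layer goes from a prompt position to a strictly later node that sees it. A *value link* belongs to a group and has width $d_h$. A *score link* belongs to a head and has width one. A *plan* chooses links in every layer subject to three rules.

**Sending.** In each group, a position sends at most one value link and at most $d_h$ score links. There are no score links if $G=1$.

**Receiving.** Each head at a node $i$ has one of the following roles.

1. It takes one value link of its group.
2. It takes one score link from each sender in a set $J$, where $0\le|J|\le d_h$.
3. It is paired with another head of its group, and $i$ is a prompt position. The pair shares one value link from a sender $j_0$. The first head also takes a score link from $j_0$. The second takes score links from a set $J\ni j_0$ with $|J|<d_h$ and $i-1\notin J$.

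Two-step nodes receive nothing in layer 1.

**Conservation.** Let $e_{\ell,i}$ and $f_{\ell,i}$ be the total widths sent and received. There are integer *loads* $0\le b_{\ell,i}\le d$ such that

$$0\le b_{\ell,i}-f_{\ell,i}\le b_{\ell-1,i}-e_{\ell,i}.\tag{8}$$

They satisfy $b_{0,i}=0$ off the prompt and $b_{L,i}=0$ on the prompt. The *value* of the plan is $\sum_ib_{L,i}$.

**Lemma 4 (Plans give rank).** *If a plan uses continuations of length at most $H$, then $D_H$ is at least its value for almost all parameters.*

*Proof.* The final normalization and readout have injective derivative for almost all parameters. By Lemmas 2 and 3, it suffices to reach the desired rank in the plain model with freely chosen $\alpha$ and $\sigma$. We first treat each attention sublayer separately, choosing its input rows freely. In layer 1, repeated tokens must have equal rows, but this affects only nodes without links.

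*Step 1: Realize the links.* Give each head an anchor $j_0$ and a set $S$ of other visible nodes. Put coefficient $\eta$ on each member of $S$ and $1-\eta|S|$ on the anchor, and replace $W_Q$ by $W_Q/\eta$. Since $\sum_j\alpha_{ij}(v_j-o_i)=0$, Equation (6) tends as $\eta\to0$ to

$$\dot o_i=\dot v_{j_0}+\sum_{j\in S}(v_j-v_{j_0})(\dot s_{ij}-\dot s_{ij_0}),\tag{9}$$

with scores computed from the unscaled $W_Q$.

For role 1, anchor at the sender and take $S=\varnothing$. For role 2, anchor at $i$ and take $S=J$. For role 3, anchor both heads at $j_0$. Take $S=\{i-1\}$ for the first and $S=(J\setminus\{j_0\})\cup\{i\}$ for the second.

Collect the terms in $\dot q_i,\dot k_i,\dot v_i$ into $N_i\dot h_i$. The limiting sublayer Jacobian is

$$\dot m_i=(I+W_ON_i)\dot h_i+W_OZ_ic_i.\tag{10}$$

Here $c_i\in\mathbb R^{f_i}$ lists the incoming *signals*. A value link carries $\dot v_j$, and a score link carries $q_i\cdot\dot k_j$. The one exception is the score link into the first head of a pair, which carries $q_i\cdot(\dot k_{j_0}-\dot k_{i-1})$. Write $\Lambda_j\dot h_j\in\mathbb R^{e_j}$ for the signals sent by $j$, omitting these extra terms in $\dot k_{i-1}$.

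*Step 2: The links are independent.* Generically, $\Lambda_j$ has full row rank. Indeed, the value projections are jointly surjective, and for $G\ge2$ so are the key and value projections together. The at most $d_h$ queries that read a given key can be made linearly independent, by taking independent input rows at their nodes and choosing $W_Q$.

Generically, $Z_i$ has full column rank. This is immediate for role 1. For role 2, it follows from independence of the vectors $v_j-v_i$, $j\in J$. For role 3, the value link spans the diagonal of $\mathbb R^{d_h}\oplus\mathbb R^{d_h}$. Modulo that diagonal and up to sign, the score columns are

$$v_{i-1}-v_{j_0},\qquad v_j-v_{j_0}\ \ (j\in J\setminus\{j_0\}),\qquad\sum_{j\in J\cup\{i\}}(v_j-v_{j_0}).$$

They are independent because $|J|+2\le d_h+1$ generic values are affinely independent. Fix rows and projections satisfying these finitely many generic conditions.

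*Step 3: One layer is surjective.* Take $d\times d$ matrices $A_\ell,B_\ell$. Let $U_i$ consist of the first $b_{\ell-1,i}$ columns of $A_\ell$, and let $P_i$ consist of the first $b_{\ell,i}$ rows of $B_\ell$. Let $U_i'$ consist of the first $b_{\ell,i}-f_i+e_i$ columns of $U_i$, which exist by (8). Consider the square matrix

$$\begin{pmatrix}P_i(I+W_ON_i)U_i'&P_iW_OZ_i\\ \Lambda_iU_i'&0\end{pmatrix}.\tag{11}$$

For a fixed $i$, choose $A_\ell$ invertible with $\Lambda_iU_i'$ surjective. The space $E=U_i'\ker(\Lambda_iU_i')$ has dimension $b_{\ell,i}-f_i$. Choose $W_O$ so that $W_OZ_i$ is injective and its image meets $E$ trivially. Choose $P_i$ invertible on the sum of these two spaces.

These choices make (11) invertible when the $N_i$ term is omitted. To restore that term, replace $W_O$ by $tW_O$, divide the last $f_i$ columns by $t$, and take $t$ small. Each determinant is thus a nonzero polynomial in $(A_\ell,B_\ell,W_O)$, so one choice works for all $i$.

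Suppose now that $\dot h_i=U_i'\zeta_i$ and $P_i\dot m_i=0$ for all $i$. Process nodes from latest to earliest. Assume $\zeta$ and $c$ vanish at all nodes later than $i$. Then the signals sent by $i$ vanish. So do their extra terms, which involve only later nodes. Hence $\Lambda_iU_i'\zeta_i=0$, and (11) gives $\zeta_i=0$ and $c_i=0$.

The map $\zeta\mapsto(P_i\dot m_i)_i$ is therefore injective. It is square because $\sum_ie_i=\sum_if_i$. Consequently,

$$K_\ell=\operatorname{diag}(P_i)\,\frac{\partial m}{\partial h_{\ell-1}}\,\operatorname{diag}(U_i)$$

is surjective in the limit, and hence also for some $\eta>0$.

*Step 4: Join the layers.* The feed-forward block must send $m_i$ to the row $h_{\ell,i}$ chosen for the next layer. Choose $A_{L+1}$ and the rows $h_{L,i}$ arbitrarily. Perturb the data slightly so that every $A_{\ell+1}$ is invertible and neither $z_i=B_\ell m_i$ nor $A_{\ell+1}^{-1}(h_{\ell,i}-m_i)$ has a zero coordinate. These are generic conditions, and surjectivity of $K_\ell$ is an open condition.

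Using $d_{\rm ff}\ge2d$, set

$$W_1=W_3=\begin{pmatrix}B_\ell\\B_\ell\\0\end{pmatrix},\qquad W_2=\begin{pmatrix}A_{\ell+1}&-A_{\ell+1}&0\end{pmatrix}.$$

Let $\sigma,\sigma'$ be the two blocks of gates at a node. With coordinatewise products, the output is $m+A_{\ell+1}[z^2(\sigma-\sigma')]$ and its Jacobian is

$$I+A_{\ell+1}\operatorname{diag}\big[(\sigma-\sigma')\big(2z+z^2(1-\sigma-\sigma')\big)\big]B_\ell.$$

Choose $\sigma-\sigma'$ to produce $h_{\ell,i}$. Its coordinates are nonzero, so $\sigma+\sigma'$ can then produce any diagonal. Choose the diagonal with $\lambda$ in its first $b_{\ell,i}$ entries and zero elsewhere.

Restrict the total Jacobian to the input directions $U_i$ of layer 1 and divide by $\lambda^L$. As $\lambda\to\infty$, it tends to $K_L\cdots K_1$ followed by an injection. The input directions lie in the prompt, and the image lies in continuation nodes. The limit has rank $\sum_ib_{L,i}$, so a minor of that size is nonzero for large $\lambda$. ∎

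### B.2 Two Steps Supply Enough Readers

A *prompt plan* obeys the same rules on prompt positions alone. In addition, positions of age at most $\rho_\ell$ may send layer-$\ell$ links with no assigned receiver. We call these links *deliveries*. They count toward the sending rule and toward $e_{\ell,i}$.

**Lemma 5 (Reading the deliveries).** *If $n_{\rm voc}\ge\bar\rho+L(d_h+1)$, every prompt plan extends to a plan of horizon two whose value is the total width of its deliveries.*

*Proof.* Give each layer its own readers, numbered $1,\dots,\bar\rho+d_h-1$. In each group, send the value delivery from age $r$ to head 1 of reader $r$. Send its $t$-th score delivery to head 2 of reader $r+t-1$. This respects the receiving rule, and each reader receives width at most $\kappa\le d$. Its load is zero before that layer and equals the received width from then on.

For layer 1, use one-step nodes $(u)$. For each $\ell\ge2$, use nodes $(u,u_\ell')$ with the same first tokens and one new token $u_\ell'$. These nodes see all ages below $\rho_\ell$. Assign the deliveries from age $\rho_\ell$ to $d_h$ further one-step nodes instead. At most $\bar\rho+L(d_h+1)$ tokens are used. ∎

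## C Proofs for the State Dimension

### C.1 The Recomputation Bound

Fix $a$. Store the inputs at ages at most $a$. In layer $\ell$, store the keys and values at ages

$$a<r\le\min(a+\rho_\ell,\ n,\ T_\ell).$$

When $G=1$, store the layer's input row in their place. Each stored position then costs $\kappa$ coordinates.

By induction, we can compute the layer-$\ell$ outputs at ages at most $\min(a,T_{\ell+1})$. They read ages at most $\min(a+\rho_\ell,n,T_\ell)$. The keys and values there are either stored or obtained from the previous layer's computed outputs, and they include the whole native cache of that layer. Minimizing over $a$ gives $D_H\le\Phi(\kappa)$.

Also $D_1\le dn_{\rm voc}$, since $F_1$ factors through $n_{\rm voc}$ hidden rows.

### C.2 A Minimum Cut

Consider a network with vertices $h(\ell,r)$ of capacity $c$, for $0\le\ell\le L$ and $1\le r\le n$. It also has vertices $p(\ell,r)$ of capacity $k$, for $\ell\ge1$. Edges have unlimited capacity. The source feeds every $h(0,r)$. The vertex $h(\ell-1,r)$ feeds $h(\ell,r)$ and $p(\ell,r)$. The vertex $p(\ell,r)$ feeds $h(\ell,r')$ when $0<r-r'\le\rho_\ell$, and it feeds the sink when $r\le\rho_\ell$. Zero radii are allowed here.

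**Lemma 6 (Flow bound).** *For positive integers $c,k$, this network has an integer flow of value at least*

$$\min_{0\le a\le n}\Big\{ca+k\sum_\ell[\min(\rho_\ell,n-a,T_\ell-a)]_+\Big\}.$$

*Proof.* By the max-flow min-cut theorem, it suffices to bound every vertex cut. Suppose a cut contains $a$ vertices of type $h$ and $C_\ell$ vertices $p(\ell,\cdot)$. We may assume $a\le n$, since otherwise it costs more than $cn$.

Call a vertex *blocked* if it is in the cut or is unreachable from the source once the cut is removed. Let $Y_\ell$ contain the ages at which $h(\ell,r)$ is blocked but not in the cut. Then $Y_0=\varnothing$, and every age in $Y_\ell$ is blocked at level $\ell-1$. Let $t_\ell$ count the other ages blocked at level $\ell-1$. Telescoping gives

$$|Y_\ell|+t_1+\dots+t_\ell\le a.\tag{12}$$

Take the $\min(\rho_\ell,n-|Y_\ell|)$ smallest ages outside $Y_\ell$. Each such age $r$ exceeds some member of $Y_\ell\cup\{0\}$ by at most $\rho_\ell$. So either $p(\ell,r)$ is in the cut or $h(\ell-1,r)$ is blocked. Therefore

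$$C_\ell\ge\min(\rho_\ell,n-|Y_\ell|)-t_\ell.\tag{13}$$

Let $j$ be the last layer with $n-|Y_j|<\rho_j$, or zero if there is none. If $j\ge1$, then (12) and (13) give

$$\sum_{\ell\le j}C_\ell\ge(n-a)+\sum_{\ell<j}\min(\rho_\ell,n-a).$$

They also give $\sum_{\ell>j}C_\ell\ge[T_{j+1}-a]_+$. Finally,

$$[\min(\rho_\ell,T_\ell-a)]_+=[T_\ell-a]_+-[T_{\ell+1}-a]_+.\tag{14}$$

Adding the two bounds and using (14) for $\ell>j$ proves the lemma. ∎

### C.3 Proof of Theorem 1(a,c,d) and Corollary 1

*Step 1: Choose a network.* We apply Lemma 6 twice, with $c=Gg$.

- Use blocks of $B=1$ position, the given radii, and $k=g$.
- When $G\ge2$, use $\lfloor n/d_h\rfloor$ blocks of $B=d_h$ consecutive ages, starting at age one. Take block radii $[\lfloor\rho_\ell/d_h\rfloor-1]_+$ and $k=2g$.

In both cases, every position in a receiving block sees every position in the sending block. Blocks that feed the sink lie in the cache.

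*Step 2: Assign groups and heads.* Split the flow into unit paths. Assign their endpoints to blocks of $B$ readers, with at most $c$ paths per block. In each layer, the transfers through vertices $p$ form a bipartite multigraph. Sender degrees are at most $k$ and receiver degrees are at most $Gg$.

Split each sender into $k/g$ copies and each receiver into $G$ copies, all of degree at most $g$. By Kőnig's edge-coloring theorem, the edges have a proper coloring with $g$ colors. The color selects a group, and the receiver copy selects a head in it.

For a transfer from the first sender copy, match the two blocks by value links. For a transfer from the second copy, add a score link between every sender position and every receiver position. Each transfer has width $d_h$ at every position involved. Set each load to $d_h$ times the number of paths at its block, with readers keeping what they receive. All three rules hold, and each path contributes $Bd_h$ to the value.

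*Step 3: Evaluate the flows.* The first network gives value at least $\Phi(d_{\rm kv})$.

The second gives at least the expression (2) with $k=\kappa$, a prompt length reduced by at most $d_h$, and radii each reduced by at most $2d_h$. For fixed $a$, the quantities in (14) are monotone in the radii and sum to $[\Delta-a]_+$. Reducing the radii thus lowers the sum in (2) by at most $2Ld_h$. Reducing $n$ lowers it by at most $Ld_h$. The value is therefore at least $\Phi(\kappa)-3L\kappa d_h$. For $G=1$, the first network already gives $\Phi(\kappa)$.

*Step 4: Supply the readers.* For $H\ge2$, regard the links into readers as deliveries and apply Lemmas 5 and 4. For $H=1$, keep at most $c\lfloor n_{\rm voc}/B\rfloor$ paths, use one-step readers, and apply Lemma 4. With Appendix C.1, this proves (c) and (d).

*Step 5: Special cases.* Let $G=1$, so $d_{\rm kv}=\kappa=d$. If some summand in (2) equals $n-a$, the cost is at least $dn$. Otherwise the summands total $[\Delta-a]_+$, and the cost is at least $d\Delta$. The choice $a=\min(n,\Delta)$ attains the smaller bound. This proves (a).

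For the corollary, put $t=\lfloor L/G\rfloor\ge1$ and $k=d_{\rm kv}$. If $n-a\ge\rho$, the cost is at least $d_{\rm kv}L\rho\ge dn$. Otherwise, each of the first $L-t+1\ge G$ layers contributes $n-a$, so the cost is again at least $dn$. Taking $a=n$ shows $\Phi(d_{\rm kv})=\Phi(\kappa)=dn$. ∎

### C.4 Proof of Theorem 1(b)

Here $\kappa=2d_{\rm kv}$.

*Step 1: Choose the links.* Fix a layer with radius $\rho$. In each group, keep the first $d_h$ entries of the following list of pairs (head, lag):

$$(1,\rho),(2,\rho),\dots,(G,\rho),\quad(2,\rho-1),\dots,(G,\rho-1),\quad(2,\rho-2),\dots$$

Every retained lag is at least $\rho-d_h+2\ge2$.

A position of age $r\le T_{\ell+1}$ takes a value link from age $r+\rho$, with heads 1 and 2 paired. For each retained pair with $r+\text{lag}>\rho$, it takes a score link from age $r+\text{lag}$ at the indicated head. There are $\min(d_h,1+(G-1)r)$ such pairs, so the total received width over all groups is $\kappa-\mu_r$.

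The sending and receiving rules hold, and all senders have ages in $(\rho_\ell,T_\ell]$. Ages at most $\rho_\ell$ remain free to make deliveries.

*Step 2: Choose the loads.* If $\mu_r=0$, set $b_{\ell,r}=d$ when $r\le T_{\ell+1}$ and zero otherwise. Deliver width $\kappa$ whenever $r\le\rho_\ell$. Condition (8) holds because no position sends more than $\kappa$.

If $\mu_r>0$, then $r<d_h\le\rho_\ell$ in every layer. Set

$$b_{\ell,r}=\max(d-\ell\mu_r,\ \kappa-\mu_r)\quad(0\le\ell<L),\qquad b_{L,r}=0.$$

In layer $\ell$, deliver width $\min(\kappa,b_{\ell-1,r})$. This lies between $d_{\rm kv}$ and $2d_{\rm kv}$, so it can consist of all value links and some score links. For $\ell<L$, both differences in (8) equal $[d-\kappa-(\ell-1)\mu_r]_+$. For $\ell=L$, the first difference is zero and the second is nonnegative.

The total delivered from this age is

$$d+(L-1)(\kappa-\mu_r)-[d-\kappa-(L-1)\mu_r]_+=L\kappa-[(L-1)\mu_r-(d-\kappa)]_+.$$

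Summing over ages and applying Lemmas 5 and 4 gives the lower bound in (4).

*Step 3: Factor the cache.* Since $\mu_r$ is nonincreasing, the positive summands in (4) are those with $r\le a$, for some $0\le a<d_h$. The encoding of Appendix C.1 with this $a$ has $da+\kappa(\Delta-a)$ coordinates.

Let $\Psi$ be the analytic map that rebuilds the cache from these coordinates, now regarded as independent variables. Then $D_H$ is at most the maximum rank of $\Psi$. By analyticity, it suffices to bound that rank at generic points.

*Step 4: Find invisible directions.* Fix a group in a layer $\ell<L$. The stored rows at ages $\rho_\ell+1,\dots,\rho_\ell+a$ are outside the cache. Number them $u=1,\dots,a$ from oldest to newest. Row $u$ is read by a set $Q_u$ of $Gu$ recomputed queries, and $Q_1\subset\dots\subset Q_a$. For a query $\pi\notin Q_u$, put $\alpha_{\pi u}=0$.

Perturb these keys by $\dot k_w$ and these values by $\dot v_u=\sum_{w\ge u}c_{uw}v_w$, subject to

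$$\sum_{w\ge u}c_{uw}=0\quad(u\le a),\qquad\alpha_{\pi w}\,q_\pi\cdot\dot k_w+\sum_{u\le w}\alpha_{\pi u}c_{uw}=0\quad(w\le a,\ \pi\in Q_w).\tag{15}$$

The second equation holds automatically for $\pi\notin Q_w$, because the sets are nested. The attention formula in (6) therefore gives

$$\dot o_\pi=\sum_w\Big(\alpha_{\pi w}\,q_\pi\cdot\dot k_w+\sum_{u\le w}\alpha_{\pi u}c_{uw}\Big)(v_w-o_\pi)=0.$$

These rows affect $\Psi$ only through the outputs $o_\pi$, so the perturbation lies in the kernel of its derivative.

*Step 5: Count them.* System (15) has $\sum_{w\le a}(d_h+w)$ unknowns and $\sum_{w\le a}(Gw+1)$ equations. Its solution space has dimension at least $\sum_{w\le a}\mu_w/g$. Generic $v_1,\dots,v_a$ are affinely independent, so distinct solutions give distinct perturbations. Different groups and layers perturb disjoint coordinates. Hence

$$D_H\le da+\kappa(\Delta-a)-(L-1)\sum_{r\le a}\mu_r,$$

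which is the right side of (4). ∎

## D Proof of the Exponential Count

Let $\varphi_1,\dots,\varphi_X$ be the exponents of the cone and $\gamma_1,\dots,\gamma_X$ their sensitivities. C3P with shifted scores needs no other exponentials or logarithms, including for its cache. It remains to prove the claims about other circuits.

*Step 1: The exponents are independent.* The proof of Lemma 3 shows that no nontrivial rational combination of the $\varphi_e$ vanishes in the plain model. There are countably many such combinations, so Lemma 2 applies to all of them for almost all parameters. Every exponent vanishes at $x=0$. Thus, as functions of $x$, they are linearly independent over $\mathbb Q$ modulo constants.

*Step 2: The sensitivities are independent.* Fix an exponent $e$ at layer $\ell$ and position $i$. Since $i\in\mathcal R_\ell$, there are positions $i=i_\ell\le\dots\le i_L=n$ with $i_t-i_{t-1}\le\rho_t$.

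In the plain model, take all parameters and prompt entries positive, with prompt rows strictly increasing entrywise. Set every gate to zero. Let every head put coefficient one on its own position, except that for $t>\ell$ the heads at layer $t$ and position $i_t$ put it on $i_{t-1}$. Then make one change. If $e$ belongs to a gate, set that gate to $1/2$. If it belongs to a score $s_{ij}$, set $\alpha_{ij}=\alpha_{ii}=1/2$ in that head.

By (6), all other sensitivities vanish. Perturbing $e$ changes $h_{\ell,i}$ by a vector whose entries have one strict sign. The later Jacobians are nonnegative, and their blocks along the chosen path are positive. Hence $\gamma_e\ne0$. Lemmas 3 and 2 now show that the $\gamma_e$ are linearly independent over $\mathbb Q$ for almost all parameters.

Fix parameters satisfying Steps 1 and 2. By analyticity, both conclusions hold on every nonempty open set of prompts.

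*Step 3: Choose a basis of differentials.* Let $\psi_1,\dots,\psi_t$ be the exponential arguments and logarithm outputs of the competing circuit, one for each such gate. Let $K$ be the field generated over $\mathbb C$ by the germs of the inputs and of all gates of both circuits. The space $\Omega_{K/\mathbb C}$ of Kähler differentials has $K$-dimension $\operatorname{trdeg}_{\mathbb C}K$. For $\beta$ with $\beta,e^\beta\in K$, put

$$\omega(\beta)=\frac{\mathrm d(e^\beta)}{e^\beta}-\mathrm d\beta.$$

This map is additive and vanishes on constants.

Extend the $\varphi_e$ by some of the $\psi_k$ to a rational basis $\beta_1,\dots,\beta_M$ of their joint span modulo constants. Differentiating gate by gate shows that the $\mathrm dx_i$ and the $\omega(\beta_j)$ span $\Omega_{K/\mathbb C}$. By (7), applied in the variables $x$, this space has dimension at least $nd+M$. These elements therefore form a basis.

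*Step 4: Compare the circuits.* Expand the differential of the first logit along each circuit. Arithmetic gates and square roots obey the ordinary chain rule. Each exponential or logarithm contributes one additional multiple of its form $\omega$.

In the cone, $\mathrm d(e^{\varphi_e})=e^{\varphi_e}(\mathrm d\varphi_e+\omega(\varphi_e))$, so the coefficient of $\omega(\varphi_e)$ is the sensitivity $\gamma_e$. Equating the parts in the span of the $\omega(\beta_j)$ gives

$$\sum_{e=1}^X\gamma_e\,\omega(\varphi_e)=\sum_{k=1}^t\gamma_k'\,\omega(\psi_k),\qquad\gamma_k'\in K.$$

Write $\psi_k\equiv\sum_jc_{kj}\beta_j$ modulo constants, with $c_{kj}\in\mathbb Q$. Then $\sum_k\gamma_k'c_{kj}$ equals $\gamma_j$ for $j\le X$ and zero for $j>X$.

By Step 2, for each $e$ there is a $\mathbb Q$-linear map $\chi:K\to\mathbb Q$ that sends $\gamma_e$ to one and the other sensitivities to zero. Applying it to these equations yields

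$$\varphi_e\equiv\sum_k\chi(\gamma_k')\,\psi_k\quad\text{modulo constants}.$$

All $X$ independent exponents thus lie in the rational span of $\psi_1,\dots,\psi_t$ modulo constants, and $t\ge X$. ∎
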